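# Nonsmooth analysis of planar drums: three eigenvalues need not have an optimal shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

I show that the range of the Dirichlet eigenvalue ratios $(\lambda_2/\lambda_1,\lambda_3/\lambda_1)$ of planar sets is not closed. The supremum of $\lambda_3/\lambda_1$ subject to $\lambda_2/\lambda_1\le 1+s$ is $K+(C_*+o(1))s^{7/3}$ as $s\downarrow0$, with explicit constants. For $s$ outside a set of density zero at the origin, no set of finite area attains it. The range of $(\lambda_1,\lambda_2,\lambda_3)$ under an area bound, in the plane or in any convex planar container, is not closed either.

## 1 Introduction

Optimizing a function of eigenvalues raises two questions: what conditions does an optimum satisfy, and is there one? For symmetric matrices, Lewis [17] answered the first for arbitrary functions, and compactness usually settles the second. His motivating example, however, is a drum: the disc maximizes $\lambda_2/\lambda_1$, as Payne, Pólya and Weinberger conjectured and Ashbaugh and Benguria proved [1]. For drums the second question is delicate, because a limit of finely perforated shapes need not be a shape.

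Two general existence results are known. Increasing lower semicontinuous functions of finitely many eigenvalues have minimizers under an area bound [9, 18]. For the first two eigenvalues monotonicity is unnecessary: in a large container, the range of $(\lambda_1,\lambda_2)$ is closed [4]. The corresponding question for three eigenvalues was left open; [8] surveys the area. For certain small nonmonotone perturbations of $\lambda_1$, the ball remains optimal [6].

The range of $(\lambda_2/\lambda_1,\lambda_3/\lambda_1)$ has been bounded analytically [2] and explored numerically [16]. I study its upper boundary
$$\Gamma(s)=\sup\{\lambda_3/\lambda_1:\ \lambda_2/\lambda_1\le1+s\}$$
near the corner $s=0$, which corresponds to two equal discs. I prove
$$\Gamma(s)=2.5387\ldots+(9.05\ldots+o(1))\,s^{7/3},$$
and that the supremum is not attained for most small $s$, in the sense of density. Nearly optimal drums resemble two overlapping discs separated by a semipermeable wall. Drums can imitate such a wall with small holes, but holes there violate the optimality conditions. The same argument shows that, in the plane, the theorem of [4] fails for three eigenvalues. Theorem 7.2 gives the precise statements.

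Overlapping balls were used near a corner of the range of $(\lambda_1,\lambda_2)$ in [3]. I credit other borrowed ideas where they occur.

## 2 Notation

Points of $\mathbf R^2$ are $p=(x,y)$, and $B_r$ is the disc of radius $r$ about the origin. Throughout I suppress sequence indices and pass to subsequences. The letters $c$ and $C$ denote positive constants independent of the index.

A *drum* is a quasi-open set $\Omega\subset\mathbf R^2$ of finite positive area. (Open sets are quasi-open.) A *soft drum* is the Dirichlet operator $-\Delta+\mu$ on a bounded open set $O$, where the nonnegative, possibly infinite, measure $\mu$ vanishes on sets of capacity zero. It is a *loaded drum* $(O,V)$ if $O$ is convex and $\mu$ has a bounded density $V$. In each case $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues, $u_i$ are orthonormal eigenfunctions extended by zero, and $u=u_1\ge0$.

**Theorem 2.1 (Dal Maso and Mosco [13]; see [8, §2])** *Under norm resolvent convergence, the soft drums on $O$ form a compact metrizable space, in which the smooth open subsets of $O$ are dense.*

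If all functions in the form domain vanish outside a quasi-open set $S$, applying this theorem in neighbourhoods of $S$ gives approximating sets of area at most $|S|+o(1)$. Any drum is the limit of its intersections with large discs. Any smooth $\Omega\subset O$ is the limit of the potentials $N1_{O\setminus\Omega}$.

For drums and loaded drums, $(\Delta+\lambda_i)|u_i|\ge0$ on $\mathbf R^2$, so $\|u_i\|_\infty$ is bounded in terms of $\lambda_i$. I write $\nu=(\Delta+\lambda_1)u\ge0$. For a drum, $\nu\in H^{-1}$ and $\int u\,d\nu=0$. Hence $\nu$-almost every point is a *hole point*, meaning that the means of $u$ over small discs about it tend to zero.

With $j_{i,1}$ the first positive zero of the Bessel function $J_i$, put
$$\Lambda=j_{0,1}^2,\quad K=j_{1,1}^2/\Lambda,\quad \sigma=(K-1)\Lambda\approx8.9,\quad H=\sigma-1,\quad C_*=\tfrac8{35}KH\big(\tfrac{9\pi^2}{32}\big)^{2/3}.$$
A sequence is *extremal* for numbers $s\downarrow0$ if
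$$\lambda_2/\lambda_1\le1+(1+o(1))s,\qquad \lambda_3/\lambda_1\ge K+(C_*-o(1))s^{7/3}.$$

For a loaded drum, define
$$\sigma_i=\lambda_i-\lambda_1,\qquad E(z)=\int|\nabla z|^2+(V-\lambda_1)z^2,\qquad \mathcal L\zeta=u^{-2}\operatorname{div}(u^2\nabla\zeta).$$
Inside $O$ we have $\nu=Vu$, and
$$E(u\zeta)=\int u^2|\nabla\zeta|^2,\qquad \mathcal L\frac{u_i}{u}=-\sigma_i\frac{u_i}u,\qquad (\Delta+\lambda_1)(u\zeta)=\zeta\nu+u\mathcal L\zeta. \tag{2.1}$$

**Example 2.2 (The Disc)** Let $U$ be the ground state of $B_1$, and let $\gamma=|U'(1)|$. Let $g(r)$ be the multiple of $J_1(j_{1,1}r)/J_0(j_{0,1}r)$ with $g(1)=1$, extended by $1$ for $r>1$. Then $g'(1)=0$. Define
$$G(p)=g(|p|)\,p/|p|,\qquad h=|\nabla G|^2-\sigma|G|^2,\qquad \psi=U(g^2-1).$$
The components of $UG$ are second eigenfunctions, and $\psi$ vanishes to third order on the unit circle. Rellich's identity and (2.1) give
$$\gamma^2=\frac\Lambda\pi,\quad \int U^2g^2=\frac1K,\quad \int U^2h=0,\quad h(1)=-H,\quad (\Delta+\Lambda)\psi=2Uh.$$
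By [1], $g$ is nondecreasing and $|\nabla G|^2$ is decreasing. Hence $h$ is decreasing, and $\psi<0$ in $B_1$.

## 3 Nonsmooth analysis

Fix a convex open set $\mathcal C\subset\mathbf R^2$ and numbers $s,A,\kappa\ge0$. Consider the objective
$$J(\Omega)=-\frac{\lambda_3}{\lambda_1}+A\Big(\frac{\lambda_2}{\lambda_1}-1-s\Big)_++\kappa\lambda_1\max\{1,|\Omega|\}.$$
A drum $\Omega\subset\mathcal C$ is *locally optimal* if, for some $\delta>0$, it minimizes $J$ among drums in $\mathcal C$ whose ratio $\lambda_2/\lambda_1$ exceeds its own by at most $\delta$.

Such a drum may be very rough, and $\lambda_3$ may be multiple. I therefore state the optimality conditions at nearby loaded drums, in the spirit of limiting subgradients.

**Proposition 3.1 (Multipliers)** *Let $\Omega$ be locally optimal, with $\lambda_3>\max\{\lambda_2,K\lambda_1\}$ and $J(\Omega)\le0$. Then there are loaded drums with $0\le V\le N$ and $N\to\infty$, such that $\lambda_1$, $\lambda_3$ and $u$ (in $L^2$) converge to those of $\Omega$, and $\limsup\lambda_2\le\lambda_2(\Omega)$. Each carries a function*
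$$q=u^2\,(c_1+c_2w^2-|W|^2+\xi),$$
*where $w=u_2/u$, the vector function $W$ satisfies $\mathcal LW=-\sigma_3W$, and:*

1. *$0\le c_2\le A+o(1)$ and $(\lambda_3-A\lambda_2)/\lambda_1-o(1)\le c_1\le2\lambda_3/\lambda_1+o(1)$;*
2. *$u\xi\to0$ in $H^1\cap L^\infty$, and $\mathcal L\xi\to0$ uniformly;*
3. *$q$ is bounded in $H^1$, and its negative part $q_-$ tends to zero in $L^2$;*
4. *$q\le2\kappa\lambda_1^2/N$ on $O\cap\operatorname{supp}V$.*

**Proof** Let $u_\Omega$ be the ground state of $\Omega$, and let $(\phi_j)$ be dense in the unit ball of $C_0(\mathbf R^2)$. Define
$$\Pi=\sum_{i=1,3}(\lambda_i-\lambda_i(\Omega))^2+(\lambda_2-\lambda_2(\Omega))_+^2+\sum_j2^{-j}\Big(\int\phi_j(u^2-u_\Omega^2)\Big)^2.$$
On $O=\mathcal C\cap B_R$, let $J_N(V)$ denote $J$ with $\int_O(1-V/N)$ in place of the area. Minimize $J_N+\Pi$ over $0\le V\le N$, subject to $\lambda_2/\lambda_1\le(\lambda_2/\lambda_1)(\Omega)+\delta/2$. For large $R$ and $N$ a minimizer exists, by weak-star compactness.

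Lemma 4.2 below gives $\lambda_3\le K\lambda_2$, so $\lambda_1(\Omega)$ is simple. The approximations of Section 2 then show that the minimum is at most $J(\Omega)+o(1)$, as $N\to\infty$ and then $R\to\infty$.

For fixed $R$, the minimizers converge to a soft drum. Its torsion function $T$ satisfies $\int(V/N)T^2\to0$, because the energies of the torsion functions are bounded. Thus $|\{T>0\}|\le\liminf\int_O(1-V/N)$. Theorem 2.1 and local optimality now give $\liminf J_N\ge J(\Omega)$.

Along a diagonal sequence, therefore, $\Pi\to0$ and $J_N\to J(\Omega)$. The ratio constraint is inactive, and $\lambda_2$ stays away from both $\lambda_1$ and $\lambda_3$.

The derivative of $\lambda_3$ in a direction $\Phi$ is the least eigenvalue of the matrix $M=(\int\Phi u_iu_j)$ on its eigenspace. This is the minimum of $\operatorname{tr}YM$ over positive semidefinite $Y$ of trace one, the subdifferential in [17, Example 5.4]. So the directional derivative of $J_N+\Pi$ is a maximum of linear functionals over a compact convex set of multipliers. By the minimax theorem, one of these functionals is nonnegative on all feasible directions.

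Diagonalize its matrix $Y$, with eigenvalues $y_i$, and put $W=(\sqrt{y_i}\,u_i/u)_i$. A positive multiple of the functional is $\int(q-\theta)\Phi$, where $0\le\theta\le2\kappa\lambda_1^2/N$ and
$$c_1=\frac{\lambda_3-c_2\lambda_2}{\lambda_1}+\kappa\lambda_1\max\Big\{1,\int_O(1-V/N)\Big\}+o(1).$$
Since $J_N\le o(1)$, property 1 holds.

The last sum in $\Pi$ contributes $\xi$. Here $u\xi\perp u$ solves $(-\Delta+V-\lambda_1)(u\xi)=\phi u$, with $\|\phi\|_\infty\to0$. This gives property 2.

Finally, $q\ge\theta$ almost everywhere on $\{V<N\}$, and $q\le\theta$ almost everywhere on $\{V>0\}$. Since $q$ is continuous in $O$ and $\int_{\{V=N\}}u_i^2\le\lambda_i/N$, properties 3 and 4 follow. ∎

## 4 Ground states

The first tool is a maximum principle that ignores how small $u$ becomes. It is a form of the Cranston–McConnell inequality [12], and I follow Chung's idea [11] of decomposing into level sets.

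**Lemma 4.1 (Maximum Principle)** *Consider a loaded drum with $\lambda_1=\Lambda$, and a disc $B\Subset O$ of radius $r\le1/2$. If $\mathcal L\zeta\ge-M$ in $B$, where $M\ge0$, then $\sup_B\zeta\le\max_{\partial B}\zeta+CMr^2$, with $C$ absolute.*

**Proof** Let $\mathcal G$ be the Green function of $-\operatorname{div}(u^2\nabla)$ on $B$, with any pole. It suffices to show $\int u^2\mathcal G\le Cr^2$.

On $S_j=\{2^j<\mathcal G\le2^{j+1}\}$ we have $\int_{S_j}u^2|\nabla\mathcal G|^2=2^j$. Let $f_j=u\,\chi(2^{-j}\mathcal G)$, where the cutoff $\chi$ equals $1$ on $[1,2]$ and is supported in $(1/2,4)$. Then $\int|\nabla f_j|^2\le2E(f_j)\le C2^{-j}$. The Faber–Krahn inequality gives
$$\int_{S_j}u^2\mathcal G\le2^{j+1}\int f_j^2\le C|S_{j-1}\cup S_j\cup S_{j+1}|.$$
Now sum over $j$. ∎

The second tool is the inequality of [1], with a qualitative stability statement.

**Lemma 4.2 (One Disc)** *Consider $-\Delta+V$ on a bounded open set, with $V\ge0$ bounded and $\lambda_1=\Lambda$. For any choice of origin, $\int u^2h\le-H\int_{|p|>1}u^2$. Consequently $\lambda_2\le K\lambda_1$ and $\lambda_3\le K\lambda_2$. If $\lambda_2/\lambda_1\to K$, then $u\to U$ in $L^2$ after translations.*

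**Proof** The quadratic mean $\bar u(r)$ of $u$ over the circle of radius $r$ is a supremum of positive averages of rotations of $u$. Hence $(\Delta+\Lambda)\bar u\ge0$, so $\bar u/U$ is nondecreasing on $(0,1)$. Since $h$ decreases and $\int U^2h=0$, we obtain $\int_{B_1}u^2h\le0$. This proves the first claim.

By Brouwer's theorem I can choose the origin so that $\int u^2G=0$. Then $(\sigma_2-\sigma)\int u^2g^2\le\int u^2h$, so $\lambda_2\le K\lambda_1$. If equality is approached, the mass of $u$ outside $B_1$ tends to zero. Any limit is then a unit vector in $H_0^1(B_1)$ with Rayleigh quotient at most $\Lambda$, and so equals $U$.

If $\lambda_1<\lambda_2<\lambda_3$, each nonempty set $\{\pm u_2>0\}$ has first eigenvalue $\lambda_2$ and second eigenvalue at least $\lambda_3$, by the min–max principle. This gives $\lambda_3\le K\lambda_2$. If $\lambda_1=\lambda_2$, use a component instead. ∎

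Both inequalities pass to all drums by approximation.

## 5 Two overlapping discs

For small $\varepsilon>0$, let $D_\pm$ be the unit discs centred at $p_\pm=(0,\pm(1-\varepsilon))$. Let $U_\pm$, $h_\pm$ and $\psi_\pm$ be the corresponding translates. The discs meet in the lens $|y|<a(x)$, where $a(x)=(\sqrt{1-x^2}-1+\varepsilon)_+$. With $s(\varepsilon)=\frac{4\sqrt2}{3\pi}\varepsilon^{3/2}$, integration gives
$$\gamma^2\int a\,dx\sim\Lambda s(\varepsilon),\qquad \frac{KH\gamma^2}3\int a^3dx\sim\Lambda C_*s(\varepsilon)^{7/3}. \tag{5.1}$$

**Proposition 5.1 (Soft Wall)** *There are soft drums in $B_3$ that are extremal for $s(\varepsilon)$ as $\varepsilon\downarrow0$.*

**Proof** On $D_+\cup D_-$, place the measure $2(\partial_yU_+/U_+)\,dx$ on the common chord. The ground state is proportional to $\max\{U_+,U_-\}$, and $\lambda_1=\Lambda$.

Functions even in $y$ correspond to the form
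$$\int_{D_+\cap\{y>0\}}|\nabla z|^2+\int_{\text{chord}}\frac{\partial_yU_+}{U_+}z^2dx,$$
and odd functions correspond to its restriction to functions vanishing on the chord. Since $\partial_yU_+/U_+\ge c/\varepsilon$, in both classes the eigenvalues and eigenfunctions (in $H^1$) converge to those of the disc. So $\lambda_2$ is the first odd eigenvalue, and $\lambda_3$ is the second even eigenvalue.

For $\lambda_2$, use the trial function $U_+(x,y)-\chi(y/\sqrt\varepsilon)U_+(x,0)$, where $\chi$ is a cutoff with $\chi(0)=1$. Green's formula gives
$$\lambda_2-\Lambda\le(1+o(1))\int_{\text{chord}}U_+\partial_yU_+\,dx+O(\varepsilon^2)\sim\Lambda s(\varepsilon).$$

Two even eigenvalues lie near $K\Lambda$, one of each parity in $x$. Test with $U_+G_j$, where $G_j$ is a component of $G(\cdot-p_+)$. The residual at $K\Lambda$ is the functional $z\mapsto-\int_{\text{chord}}U_+(\partial_yG_j)z\,dx$. On the chord $\partial_yG_j=O(\sqrt\varepsilon)$, so its squared dual norm is at most
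$$\int_{\text{chord}}U_+^3|\partial_yG_j|^2/\partial_yU_+\,dx=O(\varepsilon^{9/2}).$$
Each eigenvalue is uniformly isolated within its parity class. Up to $O(\varepsilon^{9/2})$ it therefore equals the Rayleigh quotient
$$K\Lambda-(2K+o(1))\int_{y<0}U_+^2\big(|\nabla G_j|^2-\sigma G_j^2\big).$$
By (5.1), the mean of the two is $\Lambda(K+(C_*+o(1))s(\varepsilon)^{7/3})$. Their difference is $O(\varepsilon^{7/2})$.

To remove this difference, make the linear change of variables that replaces $|\nabla z|^2$ by $(1+t)z_x^2+(1-t)z_y^2$. The derivatives in $t$ of the two eigenvalues tend to $\pm K\Lambda/2$, while that of $\lambda_1$ tends to zero. Some $t=O(\varepsilon^{7/2})$ thus makes the two coalesce. This changes their mean and $\lambda_1$ by $o(\varepsilon^{7/2})$, and $\lambda_2$ by $O(\varepsilon^{7/2})$. ∎

## 6 Nearly optimal drums

The construction above is asymptotically optimal, and every extremal sequence contains a piece of its wall.

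**Theorem 6.1 (Wall)** *Let $s\downarrow0$, and consider loaded drums with $\lambda_1=\Lambda$ and $\lambda_2/\lambda_1\le1+(1+o(1))s$. Then*
$$\lambda_3/\lambda_1\le K+(C_*+o(1))s^{7/3}.$$
*If the sequence is extremal, there are lengths $\varepsilon$ comparable to $s^{2/3}$ and constants $a_0,\eta>0$ such that, along a subsequence and after rigid motions,*
$$\frac{u(\varepsilon p)}\varepsilon\to\frac\gamma{\sqrt2}(a_0+|y|),\qquad \frac{u_2(\varepsilon p)}\varepsilon\to\frac\gamma{\sqrt2}\,y\qquad\text{in }L^2(B_\eta).$$

**Proof** I may assume $\sigma_3-\sigma\ge cs^{7/3}$. By Lemma 4.2, $\sigma_3\to\sigma$.

*Step 1: two discs.* Let $z_\pm$ be the positive and negative parts of $u_2$, normalized in $L^2$. Lemma 4.2, applied to the nodal domains, gives points $\bar p_\pm$ with $z_\pm-U(\cdot-\bar p_\pm)\to0$. Since $z_+z_-=0$, we have $|\bar p_+-\bar p_-|\ge2-o(1)$. Since $E(z_\pm)=\sigma_2\to0$, any unit vectors with $E\to0$ approach the span of $z_\pm$.

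Put $\bar\alpha_\pm=\int uz_\pm$, labelled so that $\bar\alpha_+\ge\bar\alpha_-$. Then $\bar\alpha_+^2+\bar\alpha_-^2\to1$, and $u_2$ is proportional to $\bar\alpha_-z_+-\bar\alpha_+z_-$.

Centre $G$ so that $\int u^2G=0$. Since $|\int uu_2G|\le2\bar\alpha_-$, Lemma 4.2 gives $(\sigma_3-\sigma)\int u^2g^2\le4\sigma_3\bar\alpha_-^2$. Hence $\bar\alpha_-\ge cs^{7/6}$.

For either sign, set $\zeta=z_\pm/u$ and $f=u(\min\{\sqrt\zeta,1/s\}-s)_+$. Then $\|f-\sqrt{uz_\pm}\|_2^2\le Cs^2=o(\bar\alpha_\pm)$. Testing the equation of $u_2/u$ with a truncation of $\log\zeta$ gives
$$E(f)=\frac14\int_{\{s^2<\zeta<s^{-2}\}}u^2\frac{|\nabla\zeta|^2}\zeta\le\sigma_2\bar\alpha_\pm\log(1/s)=o(\bar\alpha_\pm).$$
Thus $f/\sqrt{\bar\alpha_\pm}-z_\pm\to0$ in $L^2$, and so
$$uz_\pm/\bar\alpha_\pm-z_\pm^2\to0\quad\text{in }L^1. \tag{6.1}$$

*Step 2: trial functions.* I fold the plane, as in [15, 5]. Given $p_\pm$ near $\bar p_\pm$, take coordinates with $p_\pm=(0,\pm(1-\varepsilon))$, where for now $\varepsilon$ may be negative.

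If $\varepsilon\le0$, put $\varphi(y)=|y|$. Otherwise put $\varphi(y)=y$ for $y\ge-\varepsilon$ and $\varphi(y)=-y$ for $y\le-3\varepsilon$, with $\varphi$ affine in between. Define $\tilde G(x,y)=G((x,\varphi(y))-p_+)$.

The components of $u\tilde G$ are orthogonal to $u$ and $u_2$ exactly when
$$\int\tilde Gu^2=0,\qquad \int\tilde G\,(uz_+/\bar\alpha_+-uz_-/\bar\alpha_-)=0.$$
By Step 1 these integrals are $\bar\alpha_+^2b_++\bar\alpha_-^2b_-+o(1)$ and $b_+-b_-+o(1)$, where $b_\pm=\int\tilde G\,U(\cdot-\bar p_\pm)^2$. For $|p_\pm-\bar p_\pm|\le\delta$, up to errors $O(\delta^2)+o(1)$,
$$b_+=-c(p_+-\bar p_+),\qquad b_-=-cS(p_--\bar p_-),$$
where $S$ is a fixed reflection. Degree theory gives a solution for each small $\delta$, and hence solutions with $p_\pm-\bar p_\pm\to0$.

For these, $\varepsilon\le o(1)$ and
$$(K^{-1}+o(1))(\sigma_3-\sigma)\le\int u^2k,\qquad k=|\nabla\tilde G|^2-\sigma|\tilde G|^2. \tag{6.2}$$
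When $\varepsilon>0$ we have $k=h_+$ for $y>-\varepsilon$, and $k=h_-$ for $y<-3\varepsilon$. In between, $k\le4-\sigma+o(1)<0$. Within distance $O(\sqrt\varepsilon)$ of the origin, $k=-H+o(1)$.

*Step 3: the third eigenvalue.* Define $\alpha_\pm$ by requiring $(u-\alpha_\pm U_\pm)z_\pm$ to have integral zero over $p_\pm+B_{1/2}$. By (6.1), $\alpha_\pm\sim\bar\alpha_\pm$, and $u/\alpha_\pm-U_\pm\to0$ in measure on $D_\pm$.

For $\tau\in\{0,1\}$, let $R_+$ and $R_-$ be the regions above and below the curve $y=-\tau a(x)$. Put
$$u_0=\alpha_\pm U_\pm\ \text{on }R_\pm,\qquad e=u-u_0,\qquad t=\|e\|_2,\qquad m=(\alpha_-+(1-\tau)\alpha_+)\,\varepsilon_+^{7/4}.$$
Since $\int U^2h=0$,
$$\int u_0^2k=\frac{H\gamma^2}3\big(\alpha_+^2(1-\tau)^3+\alpha_-^2(1+\tau)^3\big)\int a^3dx+o(m^2). \tag{6.3}$$

Next I treat the cross term. Let $T_\pm(x,\cdot)$ be the tangent line to $\psi_\pm(x,\cdot)$ at $y=-\tau a(x)$. With a cutoff $0\le\chi\le1$ equal to $1$ near zero, put
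$$\Psi_\pm=(\psi_\pm-\chi(y/\sqrt\varepsilon)T_\pm)1_{R_\pm}.$$
If $\varepsilon\le0$, take $\Psi_\pm=\psi_\pm$. If $\tau=1$, then $T_+=0$.

The functions $\Psi_\pm$ are $C^{1,1}$ and vanish outside $D_\pm$. They are nonpositive, because $\psi_\pm$ is nonpositive and concave in $y$ near the origin.

The value and slope defining $T_\pm$ are $O(\varepsilon^3)$ and $O(\varepsilon^2)$, and each of their first two $x$-derivatives costs a factor $\varepsilon^{-1/2}$. So $(\Delta+\Lambda)(\chi T_\pm)$ is $O(\varepsilon^{3/2})$ on a set of area $O(\varepsilon)$, and has $L^2$ norm $O(\varepsilon^2)$. Since $\int U_\pm(\Delta+\Lambda)\Psi_\pm=0$, Example 2.2 gives
$$2\int eu_0k=\int\Psi\,d\nu+o(mt),\qquad \Psi=\alpha_+\Psi_++\alpha_-\Psi_-\le0. \tag{6.4}$$

I claim that
$$\int e^2k+\int\Psi\,d\nu\le-ct^2. \tag{6.5}$$
If not, the left side is at least $-o(t^2)$, so $\int|\Psi|\,d\nu\le Ct^2$. Translate either disc to $B_1$. There are two cases.

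- If $\alpha_\pm/t\to\infty$, then $(\Delta+\Lambda)(e/t)=\nu/t$ tends to zero in mass on compact subsets. So $e/t$ converges in $L^2_{\rm loc}(B_1)$ to a solution $f$ of $(\Delta+\Lambda)f=0$. By the choice of $\alpha_\pm$, $f$ has no radial Fourier mode. Since $J_j(j_{0,1}r)/J_0(j_{0,1}r)$ increases for $j\ge1$, we get $\int_{B_1}f^2h<0$ unless $f=0$.
- If $\alpha_\pm/t$ is bounded, the subsolutions $u/t$ are locally bounded, and $e/t\to0$ in measure. So $e/t\to f=0$ in $L^2_{\rm loc}(B_1)$.

The rest of the mass of $e^2/t^2$ leaves every compact subset of the two discs, and there $k\le-c$. Hence $\limsup t^{-2}\int e^2k<0$, a contradiction.

Now combine (6.2)–(6.5). If $\varepsilon\le0$ we get $\sigma_3\le\sigma$, contrary to assumption. So $0<\varepsilon\to0$.

Write $v_\pm=u/\alpha_\pm$. The choice $\tau=1$ gives $t\le C\alpha_-\varepsilon^{7/4}$, and therefore
$$\|v_\pm-U_\pm\|_{L^2(\pm y>\varepsilon)}\le C\varepsilon^{7/4}. \tag{6.6}$$
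The choice $\tau=0$ gives, by (5.1),
$$\sigma_3-\sigma+ct^2\le(\Lambda C_*+o(1))\,s(\varepsilon)^{7/3}. \tag{6.7}$$

*Step 4: the second eigenvalue.* I show that $\sigma_2\ge(\Lambda-o(1))s(\varepsilon)$. For this I may assume $\sigma_2\le C\varepsilon^{3/2}$.

Put $\omega_\pm=\min\{1,(1+\delta)z_\pm/v_\pm\}$, where $\delta\downarrow0$ so slowly that $\omega_\pm=1$ on all but area $o(1)$ of $D_\pm$. Then
$$\int v_\pm^2|\nabla\omega_\pm|^2\le(1+\delta)^2\sigma_2.$$
Let $\chi_\pm$ rise linearly from $0$ at $\pm y=\varepsilon$ to $1$ at $\pm y=2\varepsilon$, and put $Z_\pm=v_\pm(\omega_\pm-\chi_\pm)$. By (6.6), $E(Z_\pm)\le C\varepsilon^{3/2}$.

Since $Z_\pm$ vanishes on all but area $o(1)$ of both discs, its projection on the span of $u$ and $u_2$ is $o(\|Z_\pm\|_2)$. Hence $\|Z_\pm\|_{H^1}^2\le C\varepsilon^{3/2}$. Hardy's inequality in $y$, together with (6.6), yields
$$\int Z_\pm^2/(\varepsilon+|y|)^2\le C\varepsilon^{3/2}.$$
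By the pigeonhole principle, some $\ell\in[\varepsilon^{0.95},\varepsilon^{0.9}]$ satisfies
$$\sum_\pm\int_{\ell<|y|<2\ell}\big(v_\pm^2|\nabla\omega_\pm|^2+Z_\pm^2/\ell^2\big)=o(\varepsilon^{3/2}). \tag{6.8}$$

Take three smooth even cutoffs:

- $\chi_0(y)$, falling from $1$ to $0$ on $[\ell,2\ell]$;
- $\chi_1(y)$, falling from $1$ to $0$ on $[2\ell,3\ell]$;
- $\chi_2(x)$, supported in $\{a>0\}$ and equal to $1$ except within $\varepsilon^{0.55}$ of its ends.

Define
$$F_\pm=\chi_1\chi_2v_\pm\big(\chi_\pm+\chi_0(\omega_\pm-\chi_\pm)\big),\qquad F=F_+-F_-.$$
On the box where $\chi_1\chi_2\ne0$, the integral of $Z_\pm^2+\chi_\pm^2v_\pm^2$ is $O(\ell^3\sqrt\varepsilon)$. So the terms involving $\chi_2'$ and $\Lambda F_\pm^2$ are negligible, and (2.1), (6.8) give
$$\int|\nabla F_\pm|^2+VF_\pm^2\le\sigma_2+\int_{\pm y>0}v_\pm^2\chi_2^2\chi_1'^2+o(\varepsilon^{3/2}). \tag{6.9}$$

For a lower bound, let $X=\gamma\chi_2\,\partial_y(\chi_1\cdot(a+y))$ for $y\ge0$, extended evenly. Use $(\partial_yF_\pm)^2\ge\pm2X\partial_yF_\pm-X^2$ on $\{F_\pm>0\}$.

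These two sets overlap only in the layers $\ell<\pm y<2\ell$, at points where $|Z_\pm|=v_\pm$. There $U_\pm\ge c\ell$, so the overlap has area $o(\varepsilon^{3/2})$, by (6.6) and (6.8). The left sides of (6.9) therefore sum to at least
$$-2\int F\,\partial_yX-\int X^2+\mathcal R-o(\varepsilon^{3/2}),\qquad \mathcal R=\int_{|x|<\sqrt\varepsilon,\ |y|<\varepsilon}|\nabla F-(0,\gamma)|^2+VF^2.$$

Both $\partial_yX$ and $\chi_1'$ are supported in $2\ell\le|y|\le3\ell$, where $F=\pm\chi_1\chi_2v_\pm$. There I replace $v_\pm$ by $\gamma(a+|y|)$. By (6.6) this costs $O(\varepsilon^2\ell^{-1/2}+\ell^2\sqrt\varepsilon)=o(\varepsilon^{3/2})$. For $f=\chi_1\cdot(a+y)$, integration by parts shows
$$-2\int_0^\infty ff''dy-\int_0^\infty f'^2dy=a+\int_0^\infty(a+y)^2\chi_1'^2dy.$$
The terms in $\chi_1'$ thus cancel against those in (6.9), leaving
$$\gamma^2\int a\,dx+\tfrac12\mathcal R\le\sigma_2+o(\varepsilon^{3/2}). \tag{6.10}$$

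*Step 5: conclusion.* By Step 4, $s(\varepsilon)\le(1+o(1))s$. So (6.7) proves the first assertion.

For an extremal sequence, (6.7) and (6.10) force $s(\varepsilon)\sim s$, $t^2=o(\varepsilon^{7/2})$ with $\tau=0$, and $\mathcal R=o(\varepsilon^{3/2})$. There are at least $c\varepsilon^{-1/2}$ disjoint discs of radius $\varepsilon$ centred on the segment $y=0$, $|x|<\sqrt\varepsilon/2$. On one of them, $\int e^2=o(\varepsilon^4)$ and the contribution to $\mathcal R$ is $o(\varepsilon^2)$.

Rescale this disc to $B_1$, dividing $u$ and $F$ by $\varepsilon$. Then $u\to\gamma\alpha_\pm(a_0+|y|)$ on $\{\pm y>0\}$ for some $a_0\ge7/8$, and $F\to\gamma(y-y_0)$ in $H^1$ for some $y_0$.

The subsolutions $u$ have locally bounded energy $\int|\nabla u|^2+Vu^2$. So their limit has no jump, and $\alpha_\pm\to1/\sqrt2$. Also $\nu$ converges weakly in $H^{-1}_{\rm loc}$ to a positive multiple of length on the axis. Locally,
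$$\int|F|\,d\nu\le\Big(\int VF^2\int Vu^2\Big)^{1/2}\to0,$$
and hence $y_0=0$.

For small fixed $\eta$, testing $\Delta u^2\ge2|\nabla u|^2-o(1)$ gives $\int_{B_{2\eta}}|\nabla u|^2\le C\eta+o(1)$. So on some circle of radius between $\eta$ and $2\eta$, the function $u$ is within $O(\sqrt\eta)$ of a positive constant, while $F=O(\eta)$.

On this circle $\omega_\pm\le1/3$, so $|u_2/u|\le1/2$. The disc lies in $O$, by convexity, and Lemma 4.1 gives $|u_2/u|\le2/3$ inside it. The truncation in $\omega_\pm$ is thus inactive on $B_\eta$. There $F=(1+\delta)(z_+-z_-)$, which gives the limit of $u_2$. ∎

## 7 Holes in the wall and the main result

It remains to see why a wall made of holes cannot be optimal. The function $q$ of Proposition 3.1 is essentially nonnegative and vanishes along the wall, so its tangential second derivative there is zero. Near a hole $u$ drops, and I show that this makes the derivative negative. The idea is related to the use of second derivatives at contact points in the biharmonic obstacle problem [14, 10].

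**Proposition 7.1 (No Local Optima)** *No extremal sequence consists of locally optimal drums with $A=O(s^{4/3})$, $\kappa\le s^3$ and $J\le0$.*

**Proof** Suppose such drums $\Omega$ exist. Scale each so that $\lambda_1=\Lambda$, and write $u_\Omega$ and $\nu_\Omega$ for its ground state and measure.

*Step 1: rescaling.* For each $\Omega$, choose a disc outside which $u_\Omega$ has $L^2$ norm at most $s^{10}$. Choose finitely many hole points that are $s^{10}$-dense in the part of $\operatorname{supp}\nu_\Omega$ within distance $1$ of this disc. Choose $r_0<s^{10}$ so that the mean of $u_\Omega$ over the disc of radius $r_0$ about each of them is less than $s^{10}$.

Now take a loaded drum from Proposition 3.1, scaled to $\lambda_1=\Lambda$. Choose it so far along its sequence that
$$\|u-u_\Omega\|_2,\quad N^{-1},\quad \|u\xi\|_\infty,\quad \|\mathcal L\xi\|_\infty,\quad \|q_-\|_2\|q_-\|_{H^1}\ \le\ r_0^{100}, \tag{7.1}$$
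and so that the chosen loaded drums form an extremal sequence. With $\varepsilon$ from Theorem 6.1, I may assume $2\le c_1\le6$ and $c_2\le C\varepsilon^2$. Also $\kappa=o(\varepsilon^2)$.

At scale $\varepsilon$, both $u$ and $u_\Omega$ converge to a multiple of $a_0+|y|$. So $\operatorname{supp}V$ and $\operatorname{supp}\nu_\Omega$ approach every point of the axis. In particular, a chosen hole point lies within $o(\varepsilon)$ of the origin.

Move the origin to that point. Take a new unit of length $\rho$, with $\rho/\varepsilon\to0$ sufficiently slowly. Divide $u$ by $\gamma a_0\varepsilon/\sqrt2$, leaving the values of $w$, $W$ and $\xi$ unchanged. Then:

- $u\to1$ and $(\varepsilon/\rho)uw\to y/a_0$ in $L^2(B_4)$;
- every point of the $x$-axis in $B_1$ is a limit of points of $\operatorname{supp}V$;
- $\mathcal Lw=-\rho^2\sigma_2w$ and $\mathcal LW=-\rho^2\sigma_3W$.

By convexity $B_3\subset O$. The subsolutions $u$ are bounded on $B_2$, and testing the equations for $u$ and $u^2$ gives
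$$\nu(B_2)+\int_{B_2}|\nabla u|^2\to0. \tag{7.2}$$
Both quantities are unchanged by dilation, a fact special to the plane.

The mean of $u$ over $B_{r_0/\rho}$ tends to zero. Let $r_*$ be the largest radius below $2$ for which the mean of $u$ over $B_{r_*}$ is $1/2$. Then $r_0\le r_*\to0$, and by (7.2),
$$u(r_*p)\to1/2\quad\text{in }H^1_{\rm loc}(\mathbf R^2).$$

Put
$$Q=\rho^{-2}(c_1+c_2w^2-|W|^2+\xi).$$
Call a circle about the origin *good* if $u\ge1/4$ and $Q\ge-r_*^3$ on it. By (7.1), (7.2) and the Sobolev inequality on circles, all but a fraction $o(1)$ of the radii in $[r,2r]$ are good, uniformly for $r_*\le r\le1$.

On a good circle of radius between $1$ and $2$ we have $w=O(\rho/\varepsilon)$, because $|uw|$ is a subsolution. There also $\xi=o(1)$, and hence $W=O(1)$. Lemma 4.1 extends these three bounds to $B_1$.

*Step 2: contact points.* Suppose a disc of radius $r\ge r_*/4$ meets $\operatorname{supp}V$ and contains a point $p_1$ with $u(p_1)\ge1/4$. Suppose also that the concentric disc of radius $3r$ lies in $B_2$. I claim that the larger disc contains a point where $Q\le o(r^2)$.

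Take the point of $\operatorname{supp}V$ nearest to $p_1$. Apply Harnack's inequality in the disc about $p_1$ where $V=0$, and then at the original length scale $N^{-1/2}$. In the original normalization, this gives $u\ge c\varepsilon/(\sqrt N\rho r)$ at that point. Property 4 of Proposition 3.1 yields $Q\le C\kappa r^2/\varepsilon^2$, as claimed.

The disc $B_{r_*/4}$ meets $\operatorname{supp}V$. Otherwise $u(r_*p)\to1/2$ uniformly near the origin, contradicting the small mean over $B_{r_0/\rho}$. So some $p_0\in B_{r_*}$ has $Q(p_0)\le r_*^2$. Define
$$\tilde w=\frac{\sqrt{c_2}\,(w-w(p_0))}\rho,\qquad \tilde W=\frac{W-W(p_0)}\rho,\qquad P=Q-\tilde w^2+|\tilde W|^2,$$
and put $d(p)=\max\{|p|,r_*\}$. Notice that $P$ is affine in $(w,W,\xi)$.

*Step 3: growth.* I claim that on $B_{1/16}$,
$$|\tilde w|+|\tilde W|\le Cd,\qquad |P|\le Cd^2. \tag{7.3}$$

First, $\tilde w$ is bounded on $B_1$. Let $M=\sup_{r_*\le r\le1}r^{-1}\operatorname{osc}_{B_r}\tilde w$. By (2.1) and (7.2),
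$$\int_{B_1}|\Delta(u\tilde w)|/d=o(1+M).$$
The mean oscillation of $\log|\cdot-p|$ on $B_r$ is at most $Cr/d(p)$ for $r\ge r_*$. Write $u\tilde w$ as a logarithmic potential plus a harmonic function. For $4r_*\le r\le1/2$, its mean oscillation on $B_r$ is then at most $(C+o(M))r$.

The mean oscillation of $u$ is $o(1)$. So, for a suitable constant $b$, the mean of $|u(\tilde w-b)|$ over $B_r$ is at most $(C+o(M))r$. This function is a subsolution with bounded source, so the same bound holds pointwise on $B_{r/2}$. A good circle and Lemma 4.1 give $\operatorname{osc}_{B_{r/4}}\tilde w\le(C+o(M))r$. Hence $M\le C$.

Next let $Z=Q-\tilde w^2$, so that $\mathcal LZ=-2|\nabla\tilde W|^2+O(1)$. Fix $r\in[r_*,1/16]$. On a good circle of radius between $4r$ and $8r$, we have $Z\ge-Cr^2$. By Lemma 4.1, adding a function of size $O(r^2)$ produces a function $Z_1$ inside this circle with
$$Z_1\ge r^2,\qquad \mathcal LZ_1\le-2|\nabla\tilde W|^2,\qquad Z_1(p_0)\le Cr^2.$$
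Testing with $u^2\chi^2/Z_1$, for a cutoff $\chi$, gives
$$\int_{B_{2r}}u^2\big(|\nabla\log Z_1|^2+|\nabla\tilde W|^2/Z_1\big)\le C.$$

Choose a good circle of radius between $r$ and $2r$ on which the integral of this integrand is at most $C/r$. The oscillation of $\log Z_1$ on it is bounded, and its minimum there is at most $\log Z_1(p_0)$. So $Z_1\le Cr^2$ on the circle, and $\tilde W$ oscillates there by at most $Cr$. Applying Lemma 4.1 first to $\tilde W$, and then to $P=Z+|\tilde W|^2$, proves (7.3).

*Step 4: comparing the two scales.* Put $4\beta=2\sigma_3|W(p_0)|^2-2c_2\sigma_2w(p_0)^2$. Since $Q(p_0)=P(p_0)$ is bounded, $|W(p_0)|^2=c_1+o(1)$. So $\beta$ has a positive limit, which I also call $\beta$.

We have $\mathcal LP=4\beta+o(d)$. Hence (2.1), (7.2) and (7.3) give
$$\int_{B_{1/16}}\frac{|\Delta(u\tilde w)|+|\Delta(u\tilde W)|}d+\frac{|\Delta(uP)-4\beta u|}{d^2}\to0. \tag{7.4}$$

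Write $f^{(j)}(r)$ for the $j$th Fourier coefficient of $f$ on the circle of radius $r$. For $j\ge1$ and $r<R=1/32$, integrating the radial equation gives
$$\Big|\frac{f^{(j)}(r)}{r^j}-\frac{f^{(j)}(R)}{R^j}\Big|\le\int_0^R|(\Delta f)^{(j)}(t)|\,\frac{t^{j+1}\,dt}{\max\{t,r\}^{2j}}. \tag{7.5}$$
With $f=u$, this and (7.2) imply $\int_0^R|u^{(2)}(r)|\,dr/r\to0$.

Now take $r=r_*$. By (7.4), the left side of (7.5) tends to zero for $u\tilde w$ and $u\tilde W$ with $j=1$, and for $uP$ with $j=2$. Thus the linear parts of the first two functions, and the harmonic quadratic part of the third, are asymptotically the same at the scales $1$ and $r_*$.

*At scale $1$.* By (7.4), the functions $u\tilde w$, $u\tilde W$ and $uP-\beta|p|^2$ differ from harmonic functions by $o(1)$ in $W^{1,3/2}_{\rm loc}$. On most circles about any point these errors, and $u-1$, are uniformly small. Applying Lemma 4.1 on small discs shows that $\tilde w$, $\tilde W$ and $P-\beta|p|^2$ are locally uniformly close to the same harmonic functions. These estimates do not depend on the number of components of $W$.

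So $Q$ converges locally uniformly to a smooth function vanishing to second order at the origin. Let $\beta+\mu$ and $\theta\ge0$ be the coefficients of $x^2$ in the limits of $P$ and $|\tilde W|^2$. The limit of $\tilde w$ is a multiple of $y$. By Step 2, the limit of $Q$ is nonpositive on the $x$-axis, so
$$\beta+\mu-\theta\le0. \tag{7.6}$$

*At scale $r_*$.* Here $u\to1/2$. By (7.3), (7.4) and Liouville's theorem, $(u\tilde w)(r_*p)/r_*$ and $(u\tilde W)(r_*p)/r_*$ are asymptotically affine. Likewise $(uP)(r_*p)/r_*^2$ tends to a quadratic polynomial with Laplacian $2\beta$. By the comparison above, its coefficient of $x^2$ is $\beta/2+\mu$.

So $Q(r_*p)/r_*^2$ tends locally in measure to a quadratic polynomial whose coefficient of $x^2$ is $2(\beta/2+\mu)-4\theta$. The good circles show that this polynomial is nonnegative for $|p|\ge1$. Hence
$$\beta+2\mu-4\theta\ge0.$$
Together with (7.6), this gives $\beta+2\theta\le0$, a contradiction. ∎

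I can now state the main result.

**Theorem 7.2 (Three Eigenvalues)** *For planar drums the following hold.*

*(i) As $s\downarrow0$, $\ \Gamma(s)=K+(C_*+o(1))s^{7/3}$.*

*(ii) The set of $s\in(0,S)$ for which some drum attains $\Gamma(s)$ has outer measure $o(S)$ as $S\downarrow0$. In particular, the range of $(\lambda_2/\lambda_1,\lambda_3/\lambda_1)$ is not closed.*

*(iii) For every nonempty convex open set $\mathcal C\subset\mathbf R^2$ and every $k\ge3$, the set*
$$\mathcal E_k=\{(\lambda_1(\Omega),\ldots,\lambda_k(\Omega)):\ \Omega\subset\mathcal C,\ |\Omega|\le1\}$$
*is not closed.*

*The same statements hold if only open sets are allowed.*

**Proof** (i) Combine Proposition 5.1 and Theorem 6.1 with the approximations of Section 2.

(ii) The function $\Gamma$ is nondecreasing, and so differentiable almost everywhere. Fix $A_0>0$. By (i) and Chebyshev's inequality on dyadic intervals, the set of $s<S$ with $\Gamma'(s)\ge A_0s^{4/3}$ has measure at most $CS/A_0$.

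If instead $\Gamma'(s)<A_0s^{4/3}$, any drum attaining $\Gamma(s)$ is locally optimal for $A=A_0s^{4/3}$ and $\kappa=0$. By Proposition 7.1, no such drum exists for small $s$. Since $A_0$ is arbitrary, the first claim follows. The range is bounded, so if it were closed every $\Gamma(s)$ would be attained.

(iii) The classical bound $\lambda_{i+1}\le3\lambda_i$ [19] reduces the claim to $k=3$. Suppose $\mathcal E_3$ is closed. Take $A=5C_*s^{4/3}$ and $\kappa=s^3$. Then $J$ has a minimizer among drums in $\mathcal C$ with $|\Omega|\le1$ and $\lambda_2/\lambda_1\le1+2s$.

Shrinking a larger drum to unit area, towards a point of $\mathcal C$, preserves $J$ and the ratios. So this drum remains a minimizer when the area bound is dropped.

By Proposition 5.1, the minimum is at most $-K-(C_*-o(1))s^{7/3}$. Since $2^{7/3}-1<5$, part (i) shows that the minimizers form an extremal sequence as $s\downarrow0$. The ratio constraint is therefore inactive, and they are locally optimal. This contradicts Proposition 7.1.

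Finally, by Theorem 2.1, restricting to open sets changes neither the suprema nor the closures. ∎

## 8 Concluding remarks

Choose a point in the closure of either range that is not in the range. The squared distance to it is a convex quadratic function, of two ratios or of three eigenvalues, that no admissible drum minimizes. By [4], three is the least $k$ for which $\mathcal E_k$ fails to be closed in a large disc.

The proof is planar: Lemma 4.1 and the scale invariance in (7.2) both depend on the dimension. It does not show nonattainment for every small $s$, since I use a bound on the multiplier $c_2$. Nor does it decide whether the unconstrained supremum of $\lambda_3/\lambda_1$ is attained.

Relaxed solutions have long been known to be necessary for integral costs [7]. Theorem 7.2 shows that they are already necessary for the first two eigenvalue ratios.

## References

[1] M.S. Ashbaugh and R.D. Benguria. A sharp bound for the ratio of the first two eigenvalues of Dirichlet Laplacians and extensions. *Annals of Mathematics*, 135:601–628, 1992.

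[2] M.S. Ashbaugh and R.D. Benguria. The range of values of $\lambda_2/\lambda_1$ and $\lambda_3/\lambda_1$ for the fixed membrane problem. *Reviews in Mathematical Physics*, 6:999–1009, 1994.

[3] L. Brasco, C. Nitsch and A. Pratelli. On the boundary of the attainable set of the Dirichlet spectrum. arXiv:1112.4689.

[4] D. Bucur, G. Buttazzo and I. Figueiredo. On the attainable eigenvalues of the Laplace operator. *SIAM Journal on Mathematical Analysis*, 30:527–536, 1999.

[5] D. Bucur and A. Henrot. Maximization of the second non-trivial Neumann eigenvalue. *Acta Mathematica*, 222:337–361, 2019.

[6] D. Bucur, J. Lamboley, M. Nahon and R. Prunier. Sharp quantitative stability of the Dirichlet spectrum near the ball. arXiv:2304.10916.

[7] G. Buttazzo and G. Dal Maso. Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions. *Applied Mathematics and Optimization*, 23:17–49, 1991.

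[8] G. Buttazzo. Spectral optimization problems. arXiv:1012.3299.

[9] G. Buttazzo and G. Dal Maso. An existence result for a class of shape optimization problems. *Archive for Rational Mechanics and Analysis*, 122:183–195, 1993.

[10] L.A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Annali della Scuola Normale Superiore di Pisa*, 6:151–184, 1979.

[11] K.L. Chung. The lifetime of conditional Brownian motion in the plane. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 20:349–351, 1984.

[12] M. Cranston and T.R. McConnell. The lifetime of conditioned Brownian motion. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:1–11, 1983.

[13] G. Dal Maso and U. Mosco. Wiener's criterion and Γ-convergence. *Applied Mathematics and Optimization*, 15:15–63, 1987.

[14] J. Frehse. On the regularity of the solution of the biharmonic variational inequality.*Manuscripta Mathematica*, 9:91–103, 1973.

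[15] A. Girouard, N. Nadirashvili and I. Polterovich. Maximization of the second positive Neumann eigenvalue for planar domains. *Journal of Differential Geometry*, 83:637–662, 2009.

[16] M. Levitin and R. Yagudin. Range of the first three eigenvalues of the planar Dirichlet Laplacian. *LMS Journal of Computation and Mathematics*, 6:1–17, 2003.

[17] A.S. Lewis. Nonsmooth analysis of eigenvalues: a summary. University of Waterloo, 1996.

[18] D. Mazzoleni and A. Pratelli. Existence of minimizers for spectral problems. arXiv:1112.0203.

[19] L.E. Payne, G. Pólya and H.F. Weinberger. On the ratio of consecutive eigenvalues. *Journal of Mathematics and Physics*, 35:289–298, 1956.
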